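# Belief Inertia in Change-Detection Bandits and the Minimax Cost of Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what change detection can achieve in a $K$-armed bandit with $S$ stationary segments when nothing is assumed about the size or spacing of the changes. Deterministic belief-inertia instances show that the standard detect-and-restart policies are polynomially suboptimal. The worst-case regret of GLR-klUCB is $\widetilde\Theta((KS)^{1/3}T^{2/3})$ at its best constant exploration rate, and $\widetilde\Theta(\min\{T,K^{1/4}S^{1/2}T^{3/4}\})$ under its prior-free tuning. We then remove the inertia by scoring each forced exploration separately and continuing it while it is ahead. This gives a detect-and-restart policy that knows neither $S$ nor $T$ and has regret
$$O\big(\sqrt{KST\ln K}\big).$$
When $S$ and $T$ are known, the same device gives regret at most $125\sqrt{KST}$. The minimax regret of piecewise-stationary bandits is therefore $\Theta(\sqrt{KST})$ for $KS\le T$, with no logarithmic factor. Both upper bounds hold even if $S$ counts only the runs of the best arm.

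## 1 Introduction

In a $K$-armed bandit, a learner repeatedly chooses an arm and sees the reward of that arm alone. If the reward distributions never change, the minimax regret over $T$ rounds is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2010). With $S$ stationary segments, regret of order $\sqrt{KST}$ is unavoidable even if the breakpoints are announced.

A popular response to unannounced breakpoints is to run a stationary index policy, force occasional pulls of every arm, and restart when a statistical test reports a change. M-UCB (Cao et al., 2019) and GLR-klUCB (Besson et al., 2022) have this form. Their $\widetilde O(\sqrt{ST})$ guarantees assume that segments are long enough, and changes large enough, for every change to be detected. Besson et al. observe good empirical performance beyond this assumption. Their analysis leaves open what these policies guarantee without it.

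We answer this question using *belief inertia*, the proof strategy of Mendelson and Tadmor (2025). They pair a stationary instance, which makes a policy's adaptation mechanism expensive, with a changing instance in which old observations lock in a wrong ordering of the indices. A change detector is meant to break such locks. We show that its forced pulls can create one. They give an arm a history that keeps its index low, and the arm can then become optimal many times without any alarm.

The lock works because each forced observation is merged into a long history. We therefore let each forced observation open a separate score against the current policy, and keep sampling the arm while that score is positive. We call this a *probe*. A probe can lose only a constant, however long it lasts, so one exploration budget serves every time scale. We obtain
$$R_T=O\big(\sqrt{KST\ln K}\big)\ \text{ for unknown }S,T,\qquad R_T\le125\sqrt{KST}\ \text{ for known }S,T.\tag{1}$$
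To our knowledge, all earlier bounds contain a factor of at least $\sqrt{\ln(KT/S)}$, even for known $S$.

The paper makes three contributions.

1. We prove lower bounds for detect-and-restart index policies with periodic forced exploration. We also determine the worst-case regret of GLR-klUCB up to logarithms.
2. We give a prior-free detect-and-restart policy that needs no detectability assumption. For fixed $K$, it is minimax optimal up to a constant.
3. We determine the minimax regret up to an absolute constant, jointly in $K$, $S$ and $T$.

We do not settle whether the factor $\sqrt{\ln K}$ can be removed when $S$ is unknown. Our constants are not optimized.

## 2 Related work

Mendelson and Tadmor (2025) prove a $T^{2/3}$ lower bound for sliding-window UCB with one breakpoint. They do not analyze detectors. Garivier and Moulines (2011) prove a general tradeoff between stationary regret and regret after a change, and we use their infrequent-sampling argument in one boundary case. Detection-based policies are analyzed under detectability conditions by Liu et al. (2018), Cao et al. (2019) and Besson et al. (2022).

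For known $S$, methods for adversarial switching regret give $O(\sqrt{KST\ln(eKT/S)})$ (Auer et al., 2002; Audibert and Bubeck, 2010). For unknown $S$, AdSwitch attains $O(\sqrt{KST\ln T})$ (Auer et al., 2019), and Wei and Luo (2021) give a general reduction with further logarithms. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count only significant shifts or switches of the best arm, again with polylogarithmic factors. These prior-free methods schedule exploration at many scales. For the different problem of tracking a mean under squared loss, Gafni et al. (2026) show that a logarithmic cost per change is necessary.

Sampling for as long as a random walk is favorable is an old idea. Versions appear in stay-with-a-winner rules (Robbins, 1952), finite-memory bandits (Cover and Hellman, 1970) and data-efficient change detection (Banerjee and Veeravalli, 2012). Our alarm resembles the test of Simes (1986). The known-$S$ policy uses the regularizer of Audibert and Bubeck (2010) and the sleeping-expert device of Freund et al. (1997).

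## 3 Model and notation

There are $K\ge2$ arms and $T\ge K$ rounds. The reward vectors $X(t)\in[0,1]^K$ are independent across rounds, and their distributions are fixed in advance. Write $\mu_{i,t}=\mathbb EX_i(t)$ and $\mu_t^*=\max_i\mu_{i,t}$. A policy that plays $A_t$ has dynamic pseudo-regret
$$R_T=\mathbb E\sum_{t=1}^T(\mu^*_t-\mu_{A_t,t}).$$
Let $R^{\rm wc}_{T,S}$ be its supremum over instances with at most $S$ stationary segments.

For a deterministic arm sequence $u=(u_1,\dots,u_T)$, a *run* is a maximal interval on which $u$ is constant. Let $S(u)$ be the number of runs, and put
$$g_t=\mu^*_t-\mu_{u_t,t},\qquad G(u)=\sum_{t=1}^T g_t.$$
An instance with $S$ segments admits a sequence with $S(u)\le S$ and $G(u)=0$.

The *increase* of a sequence $w$ over an interval $[s,e]$ is $w(e)-w(s-1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\widetilde\Theta$ hides powers of $\ln T$.

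## 4 Organization

Section 5 constructs the locks for existing detection policies. Section 6 introduces probes and proves (1). Appendix A proves the matching upper bound for GLR-klUCB.

## 5 Classical detectors: belief inertia

### 5.1 Scheduled policies

Call a sequence $x_1,\dots,x_n$ *flat* if, for some $\theta\in[1/4,3/4]$,
$$\Big|\sum_{j=a}^b(x_j-\theta)\Big|\le\tfrac14\sqrt{b-a+1}\qquad\text{for all }a\le b.$$
A policy is *scheduled*, with period $P\ge K$ and width $f\ge1$, if it behaves as follows until its first restart.

1. Each arm is forced exactly once in every $P$ consecutive rounds. We allow $P=\infty$, meaning no forced pulls.
2. Every other round selects an arm of maximal index. An unsampled arm has index $+\infty$. An arm with $n_i$ observations and empirical mean $\hat\mu_i$ has index in $[\hat\mu_i,\hat\mu_i+\sqrt{f/n_i}]$.
3. No restart occurs while the observations of every arm are flat.

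Nothing is assumed about the policy after a restart.

The UCB index satisfies condition 2 with $f=O(\ln T)$, and so does the kl-UCB index by Pinsker's inequality. GLR-klUCB restarts when, for some arm,
$$\max_{s<n}\big[s\,\mathrm{kl}(\bar x_{1:s},\bar x_{1:n})+(n-s)\,\mathrm{kl}(\bar x_{s+1:n},\bar x_{1:n})\big]\tag{2}$$
reaches a threshold that exceeds one. Replacing $\bar x_{1:n}$ by $\theta$ can only increase (2). Since $\mathrm{kl}(x,\theta)\le\frac{16}3(x-\theta)^2$, the statistic is at most $2/3$ on flat data.

M-UCB compares the sums over the two halves of a window of length $w$. On flat data they differ by at most $\frac12\sqrt{w/2}$, which is below its threshold $\sqrt{(w/2)\ln(2KT^2)}$. Both policies are therefore scheduled.

### 5.2 A lock that raises no alarm

Frequent forced pulls are expensive on a stationary instance. Infrequent ones allow an arm to oscillate around the leader while its average stays below the leader's.

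**Theorem 1.** For $S\ge2$, every scheduled policy satisfies $R^{\rm wc}_{T,S}\ge\frac{K-1}4\lfloor T/P\rfloor$ and
$$R^{\rm wc}_{T,S}\ge\begin{cases}c\min\Big\{T,\ S\sqrt{\dfrac{PT}{S+f}}\Big\},&P\le T/(2048f),\\[2mm] cT/f,&\text{otherwise.}\end{cases}\tag{3}$$
Deterministic instances suffice.

*Proof.* **The stationary instance.** Take constant rewards $(\frac12,\frac14,\dots,\frac14)$. All observations are flat, so no restart occurs. Each period costs at least $(K-1)/4$.

**The changing instance.** Suppose that $P\le T/(2048f)$. Set
$$n=\Big\lfloor\frac T{2P}\Big\rfloor,\quad r=\min\{S-1,n\},\quad k=\Big\lfloor\frac n{\max\{r,512f\}}\Big\rfloor\ge1,\quad\varepsilon=\frac1{8\sqrt k}.$$
Arm 1 always pays $\frac12$, and arms $3,\dots,K$ always pay $\frac14$. Arm 2 pays $\theta=\frac12-\varepsilon$ for the first $nP$ rounds.

Then come $r$ phases of $kP$ rounds each. In these, arm 2 alternately pays $\theta+2\varepsilon$ and $\theta-2\varepsilon$, starting high. The phases fit in the horizon because $rk\le n$. Rewards do not change afterwards, so there are at most $S$ segments.

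**The lock.** We show by induction that, throughout the phases, no restart occurs and arm 2 is played only when forced. If this has held so far, the deviations of its observations from $\theta$ consist of at least $n$ zeros, followed by alternating groups of $k$ terms $\pm2\varepsilon$.

Any $\ell$ consecutive deviations have a sum of absolute value at most $2\varepsilon\min\{\ell,k\}\le\frac14\sqrt\ell$. The data are thus flat. Since $k\le n/(512f)$, the index of arm 2 is at most
$$\frac12-\varepsilon+\frac{2\varepsilon k}n+\sqrt{\frac fn}\le\frac12-\varepsilon+\frac\varepsilon{256}+\frac\varepsilon{\sqrt8}<\frac12.$$
The index of arm 1 is at least $\frac12$, which completes the induction.

**Regret.** Each high phase costs at least $\varepsilon k(P-1)\ge P\sqrt k/16$. Hence
$$R_T\ge rP\sqrt k/32.\tag{4}$$
Substituting $n$, $r$ and $k$ gives the first case of (3).

**Very long periods.** Suppose that $P>T/(2048f)$. On the stationary instance, arm 2 is selected by its index only while $n_2\le16f$. It is therefore played at most $N=\lceil Cf\rceil$ times in all.

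If $T\ge2N$, take $2N$ disjoint intervals of length $\lfloor T/(2N)\rfloor$. In one of them, arm 2 is left unplayed with probability at least $1/2$. Raise its reward to one from the start of that interval. The probability is unchanged, so the regret is at least $\frac14\lfloor T/(2N)\rfloor$. If $T<2N$, the first round already costs a constant on some stationary instance. ∎

### 5.3 The worst-case regret of GLR-klUCB

Besson et al. (2022) give thresholds $\beta(n,\delta)=O(\ln(n/\delta))$ for which test (2) fires with probability at most $\delta$ on an i.i.d. stream in $[0,1]$. We use these with $T^{-C}\le\delta\le1/(2K)$, and all arms are reset at each restart.

**Proposition 2.** If GLR-klUCB always uses a period at most $P$, its expected regret in unforced rounds is at most $C\sqrt{SPT\ln T}$ on every instance with $S$ segments.

The proof is in Appendix A.

**Corollary 3.** Let $S\ge2$ and $KS\le T$. With constant period $P$, GLR-klUCB has
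$$R^{\rm wc}_{T,S}=\widetilde\Theta\big(\min\{T,\ KT/P+\sqrt{SPT}\}\big).$$
The best period gives $\widetilde\Theta((KS)^{1/3}T^{2/3})$.

The prior-free tuning uses period $\lfloor K/\alpha_j\rfloor$ after $j-1$ restarts, where $\alpha_j=\min\{1,\sqrt{jK\ln T/T}\}$. It gives
$$R^{\rm wc}_{T,S}=\widetilde\Theta\big(\min\{T,\ K^{1/4}S^{1/2}T^{3/4}\}\big).$$

*Proof.* The lower bounds follow from Theorem 1. Appendix A shows that the expected number of restarts is at most $2S$. The expected number of forced rounds is therefore $O(KT/P+KS)$ for a constant period, and $O(\sqrt{KST\ln T})$ for the prior-free tuning. Add Proposition 2. ∎

In particular, for fixed $K$, about $\sqrt{T\ln T}$ breakpoints force linear regret under the prior-free tuning.

## 6 Detection by probes

### 6.1 Algorithms and scope

Replacing each reward $X$ by a Bernoulli($X$) draw preserves its mean. We therefore assume that rewards lie in $\{0,1\}$.

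**One round.** Both policies maintain an integer scale $Y$, a reference distribution $\pi_t$, and a set of *watched* arms, all determined by the past. In round $t$, draw independently:

- a reference arm $B_t\sim\pi_t$;
- a uniform arm $U_t$ and a fair sign $\sigma_t$;
- a coin $\xi_{i,t}\sim\mathrm{Bernoulli}(1/Y)$ for each arm $i$.

Play $U_t$ if $\sigma_t=+$ and either $U_t$ is watched or $\xi_{U_t,t}=1$. Otherwise play $B_t$.

Put $b_t=\sum_i\pi_t(i)\mu_{i,t}$ and
$$Z_{i,t}=\mathbf 1\{U_t=i\}\big(\mathbf 1\{\sigma_t=+\}X_i(t)-\mathbf 1\{\sigma_t=-\}X_{B_t}(t)\big).$$
Let $W_i$ be the walk with steps $Z_{i,t}\in\{-1,0,1\}$. The step is defined in every round, and it is observed whenever $i$ is watched or $\xi_{i,t}=1$. Writing $\mathbb E_t$ for expectation given the past,
$$\mathbb E_tZ_{i,t}=\frac{\mu_{i,t}-b_t}{2K},\qquad\mathbb E_tZ_{i,t}^2\le\frac1K.\tag{5}$$

**Probes.** A probe of arm $i$ starts in round $s$ if $\xi_{i,s}=1$ and $Z_{i,s}=1$. Its height after round $t$ is $W_i(t)-W_i(s-1)$, and it dies when this reaches zero. An arm may have several live probes. It is watched while it has at least one.

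A *$y$-climb* of $W_i$ is an interval $[s,e]$ such that
$$1\le W_i(t)-W_i(s-1)<y\quad(s\le t<e),\qquad W_i(e)-W_i(s-1)=y.$$
It is *recorded* if $\xi_{i,s}=1$. In that case a probe observes all of it.

**Probe-Restart.** Let $\Lambda$ be the least power of two that is at least $280\ln(2K)$. The *scales* are $\Lambda,2\Lambda,4\Lambda,\dots$. For a scale $y$, put $\tau_y=Ky^2/\Lambda$, and call a $y$-climb *fast* if it has at most $\tau_y$ rounds.

The policy works in blocks, beginning with $Y=\Lambda$. A block of scale $Y$ lasts at most $\tau_Y$ rounds and starts with no probes. Its reference distribution comes from a fresh copy of Exp3, with learning rate $\sqrt{\ln K/(K\tau_Y)}$ and loss estimates
$$\hat\ell_{i,t}=2\cdot\mathbf 1\{\sigma_t=-,\,B_t=i\}\,(1-X_i(t))/\pi_t(i).$$

If $Y>\Lambda$, an *alarm* ends the block as soon as, for some scale $y\le Y$, the block contains $20Y/y$ pairwise disjoint recorded fast $y$-climbs. These may belong to different arms. The next block has scale $\Lambda$ after an alarm and scale $2Y$ otherwise.

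**Probe-Promote.** Given $S$ and $T$ with $KS\le T$, fix
$$Y=\big\lceil2\sqrt{T/(KS)}\big\rceil,\qquad\eta=\sqrt{S/T}.$$
When a probe of arm $i$ reaches height $3Y$, the arm is *promoted* and its probes are discarded. A promoted arm is watched and starts no probes. It is demoted when $W_i$ falls $Y$ below its maximum since promotion. Let $\mathcal P_t$ be the promoted set before round $t$, initially empty.

The policy keeps a distribution $q_t$, initially uniform, in $\Omega=\{q:\sum_iq_i=1,\ q_i\ge1/(2K)\}$. Let $\pi_t$ be $q_t$ conditioned on $\mathcal P_t$, or $q_t$ itself if $\mathcal P_t$ is empty.

To generate $B_t\sim\pi_t$, draw $J_t\sim q_t$. Set $B_t=J_t$ if $J_t\in\mathcal P_t$, and otherwise draw $B_t$ afresh from $\pi_t$. Update by
$$\hat\ell_{i,t}=\frac{2\cdot\mathbf 1\{\sigma_t=-,\,J_t=i\}(1-X_{B_t}(t))}{q_{t,i}},\qquad q_{t+1}=\arg\min_{q\in\Omega}\ \eta\langle q,\hat\ell_t\rangle+D(q,q_t).$$
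Here $D(q',q)=\sum_i(\sqrt{q'_i}-\sqrt{q_i})^2/\sqrt{q_i}$ is the Bregman divergence of $-2\sum_i\sqrt{q_i}$.

### 6.2 Main results

**Theorem 4 (No prior knowledge).** For every instance, horizon and arm sequence $u$, Probe-Restart satisfies
$$\boxed{R_T\le C\Big(G(u)+\sqrt{K\,S(u)\,T\ln K}\Big).}$$

**Theorem 5 (No logarithm).** For every instance and every $u$ with $S(u)\le S$, Probe-Promote satisfies
$$\boxed{R_T\le9\,G(u)+125\sqrt{KST}.}$$

The factor multiplying $G(u)$ exceeds one, so these are not bounds on adversarial switching regret.

### 6.3 Proof intuition and proof map

**Proof intuition.** If the reference policy is locked away from a better arm, that arm's walk rises. Each unit of rise supplies a starting round from which a probe would survive, regardless of the earlier history. A lock can therefore cost only about $KY$ before a probe exposes it. Probing costs $1/Y$ per round. Balancing $SKY$ against $T/Y$ gives $\sqrt{KST}$.

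**Proof map.**

1. Lemma 6 counts climbs on an arbitrary path.
2. Lemma 7 bounds the price of probing.
3. Proposition 8 bounds the regret accumulated before an alarm.
4. Proposition 9 controls false alarms at all scales together. Summing over blocks then proves Theorem 4.
5. Theorem 5 combines Lemmas 6 and 7 with mirror descent.

### 6.4 A deterministic climb-counting lemma

**Proof intuition.** A rising path leaves each level for a last time, and a climb begins there. Conversely, few climbs can share a round. As in the window-counting lemma of Mendelson and Tadmor, a bound on overlap converts a local condition into a global count.

**Lemma 6.** Let $w$ be an integer path with steps in $\{-1,0,1\}$, and let $x,y\ge1$ be integers.

(a) If $w$ increases by at least $x+y-1$ over an interval, that interval contains $x$ different $y$-climbs, with distinct starting rounds.

(b) Any family of $F$ different $y$-climbs of $w$ contains at least $F/y$ pairwise disjoint ones.

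*Proof.* (a) Normalize the initial level to zero. For $j=0,\dots,x-1$, let $s_j-1$ be the last time, up to the end of the interval, at which the path is at level $j$. From $s_j$ on, it stays above $j$ and reaches $j+y$. So a $y$-climb starts at $s_j$.

(b) Suppose that climbs starting at $s<s'$ both contain round $t$. Then $w(s'-1)>w(s-1)$, so their heights at $t$ are distinct elements of $\{1,\dots,y\}$. Each round therefore lies in at most $y$ climbs. Repeatedly choose the climb that ends first, and discard all climbs containing its last round. ∎

### 6.5 The price of probing

**Proof intuition.** The reward gained by watching an arm equals, in expectation, the increase of its walk. A probe stops before this increase falls below $-1$.

For Probe-Promote, let $N$ be the expected number of promotions, and put $\Pi=\mathbb E\sum_t\sum_{i\in\mathcal P_t}Z_{i,t}$.

**Lemma 7.** Over a block of Probe-Restart, conditionally on the preceding history,
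$$\mathbb E\sum_t(b_t-\mu_{A_t,t})\le\tau_Y/Y.$$
Over the whole horizon of Probe-Promote,
$$\mathbb E\sum_t(b_t-\mu_{A_t,t})\le T/Y-3YN-\Pi.$$

*Proof.* The action rule and (5) give
$$\mathbb E_t\mu_{A_t,t}-b_t\ge\sum_{i\text{ watched}}\mathbb E_tZ_{i,t}-\frac1{2Y}.$$
Consider a maximal stretch in which an arm is watched because it has a live probe. The stretch is opened by a probe of height one, and younger probes always have smaller heights. The steps in the stretch therefore sum to the final height of the opening probe, minus one. This is at least $-1$, and it equals $3Y-1$ if the stretch ends in promotion.

A probe starts in any given round with probability at most $1/(2Y)$. Summing over rounds proves both claims. ∎

### 6.6 Regret before an alarm

**Proof intuition.** We divide the rise of the comparator's walk into pieces. Slow pieces use up the block's time. Fast pieces bring the alarm closer.

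In this subsection and the next, fix $u$ and condition on the history before a block of scale $Y$. Let $G_B$ be the sum of $g_t$ over the rounds actually played in the block. Let $s_B$ be the number of runs of $u$ meeting those rounds, and put $\bar s=\mathbb Es_B\ge1$.

For the analysis, continue Exp3 and the walks through the *nominal block* of $\tau_Y$ rounds, truncated at $T$, even if an alarm occurs. Exp3 is updated only in rounds with $\sigma_t=-$. Hence **the walks and the distributions $\pi_t$ are independent of the coins**.

**Proposition 8.** The expected regret of the block is at most
$$\mathbb EG_B+4K\Lambda\bar s+CKY\sqrt{\bar s}.$$

*Proof.* If $Y=\Lambda$, the block has at most $KY$ rounds and the claim is trivial. Otherwise, (5), optional stopping and Lemma 7 bound the regret by
$$\mathbb EG_B+2K\,\mathbb E\sum_{t\text{ played}}Z_{u_t,t}+KY.\tag{6}$$

**Pieces.** Condition on the walks. Consider one run of $u$, restricted to the nominal block. Write the largest increase of that arm's walk from the start of the run as $2Ya+r$, where $a\ge0$ is an integer and $0\le r<2Y$.

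The first passages to $2Y,4Y,\dots,2Ya$ cut off $a$ consecutive *pieces of scale $Y$*. If $r\ge2\Lambda$, choose the scale $y<Y$ with $2y\le r<4y$, and append a *piece of scale $y$* that ends at the first passage to $2Ya+2y$.

At any time in the run, the increase so far is at most $2\Lambda$ plus four times the sum of the scales of the pieces already begun. Let $n_y$ count the pieces of scale $y$, over all runs, that begin in a played round. Then
$$\sum_{t\text{ played}}Z_{u_t,t}\le2\Lambda s_B+4\sum_yy\,n_y.\tag{7}$$

**Counting pieces.** The pieces are disjoint. At most $\tau_Y/\tau_y=Y^2/y^2$ pieces of scale $y$ are therefore longer than $\tau_y$.

By Lemma 6(a), each remaining piece of scale $y$ contains $y$ fast $y$-climbs with distinct starts. At least one is recorded with probability at least $1-(1-1/Y)^y\ge y/(2Y)$, independently across pieces. After $20Y/y$ such successes the block has ended. Thus
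$$\mathbb En_y\le\frac{Y^2}{y^2}+\frac{20Y}y\cdot\frac{2Y}y=\frac{41Y^2}{y^2}.$$
Also $n_y\le s_B$ for $y<Y$. So $\mathbb En_y\le41\min\{\bar s,Y^2/y^2\}$ at every scale $y\le Y$.

The sum $\sum_yy\min\{\bar s,Y^2/y^2\}$ is geometric on each side of $y=Y/\sqrt{\bar s}$, and it is at most $4Y\sqrt{\bar s}$. Substitute this in (7) and (6). ∎

### 6.7 False alarms

**Proof intuition.** Disjoint climbs caused by drift must be paid for by the regret of Exp3. Climbs caused by noise are more numerous at small scales, but their number is also more concentrated there. The failure probabilities are summable over scales.

**Proposition 9.** The probability that the block ends with an alarm and $s_B=1$ is at most
$$\frac14+\frac{\mathbb EG_B}{4KY}.$$

*Proof.* Let $M_i$ be the martingale with steps $Z_{i,t}-\mathbb E_tZ_{i,t}$. Call a fast $y$-climb of $W_i$ *noisy* if $M_i$ increases by at least $y/2$ over it.

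**Climbs that are not noisy.** Let $\Delta$ be the sum of $\mu_t^*-b_t\ge0$ over the played rounds that precede the first switch of $u$ in the block. With learning rate $\gamma$, exponential weights satisfy, for every arm $i$ and on every prefix,
$$\sum_t\big(\langle\pi_t,\hat\ell_t\rangle-\hat\ell_{i,t}\big)\le\frac{\ln K}\gamma+\frac\gamma2\sum_t\langle\pi_t,\hat\ell_t^2\rangle.$$
Since $\mathbb E_t\langle\pi_t,\hat\ell_t^2\rangle\le2K$, optional stopping gives
$$\mathbb E\Delta\le\mathbb EG_B+2\sqrt{K\tau_Y\ln K}\le\mathbb EG_B+KY/8.$$
So $\Delta\le4KY$, except with probability at most $\frac1{32}+\mathbb EG_B/(4KY)$.

By (5), a fast $y$-climb that is not noisy has $\sum(\mu^*_t-b_t)>Ky$ over its rounds. If $s_B=1$ and $\Delta\le4KY$, at most $4Y/y$ such climbs in the played rounds can be disjoint. An alarm then requires at least $16Y/y$ recorded noisy $y$-climbs for some $y$.

**Noisy climbs.** Fix $y$ and divide the nominal block into at most $m_y=Y^2/y^2$ windows of length $\tau_y$, the last possibly shorter. Let $Q_{i,j}$ be the largest number of disjoint subintervals of window $j$ over which $M_i$ increases by at least $y/4$.

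A noisy climb meets at most two windows, so it supplies such a subinterval in one of them. By Lemma 6(b), the total number $F_y$ of noisy $y$-climbs satisfies
$$F_y\le y\sum_j\sum_iQ_{i,j}.\tag{8}$$

After any stopping time in a window, a further increase of $y/4$ requires $M_i$ to move at least $y/8$ from its current value. The remaining conditional variance is at most $\tau_y/K=y^2/\Lambda$, and steps are bounded by two. Since $y\ge\Lambda$, Freedman's maximal inequality bounds the probability of such a move by
$$2\exp\Big(-\frac{(y/8)^2}{2(y^2/\Lambda+y/12)}\Big)\le2e^{-\Lambda/140}\le p:=\frac1{2K^2}.$$

Choose the subintervals greedily by their last rounds, which are stopping times. Conditionally on the past before the window, this gives $\mathbb P(Q_{i,j}\ge k)\le p^k$. The conditional second moment of $Q_{i,j}$ is then at most $p(1+p)/(1-p)^2\le K^{-2}$. Consequently $\sum_iQ_{i,j}$ has conditional mean and second moment at most one.

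Chebyshev's inequality for the sum of martingale differences gives
$$\mathbb P\Big(\sum_j\sum_iQ_{i,j}>5m_y\Big)\le\frac1{16m_y}.$$
The values of $m_y$ are $1,4,16,\dots$. By (8), except with probability $1/12$, we have $F_y\le5Y^2/y$ for all $y$ simultaneously.

**Recording.** Condition on the walks and reference distributions, and suppose that these bounds hold. The number of recorded noisy $y$-climbs is binomial, with mean and variance at most $5Y/y$. It reaches $16Y/y$ with probability at most $5y/(121Y)$. These probabilities sum to less than $1/12$.

Finally, $\frac1{32}+\frac1{12}+\frac1{12}<\frac14$. ∎

### 6.8 Proof of Theorem 4

Write $S=S(u)$ and $G=G(u)$. We may assume that $K\Lambda S\le T$, since otherwise $R_T\le T$ suffices. Let $Y_k$ be the scale of block $k$.

A block of scale $\Lambda$ runs to completion unless it is the last. Every other block has four times the nominal length of the completed block before it. Hence $\sum_k\tau_{Y_k}\le T+K\Lambda+4T\le6T$, that is,
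$$\sum_kY_k^2\le H^2,\qquad H:=\sqrt{6\Lambda T/K}.\tag{9}$$

A block that has no alarm and is not the last is followed by a block of twice its scale. Such blocks contribute at most half of $\sum_kY_k$. Therefore
$$\sum_kY_k\le2\sum_{k:\text{ alarm}}Y_k+2H.$$
Fewer than $S$ blocks contain a switch of $u$. By (9) and Cauchy–Schwarz, their scales sum to at most $H\sqrt S$. Applying Proposition 9 to the other alarms gives
$$\mathbb E\sum_kY_k\le\frac12\,\mathbb E\sum_kY_k+\frac G{2K}+4H\sqrt S,$$
and so
$$\mathbb E\sum_kY_k\le G/K+8H\sqrt S.\tag{10}$$

Let $\bar s_k$ be the conditional expectation in Proposition 8 for block $k$. Then $\mathbb E\sum_k(\bar s_k-1)\le S$. Using $\sqrt{\bar s_k}\le1+\sqrt{\bar s_k-1}$ and $\Lambda\le Y_k$, we obtain
$$\mathbb E\sum_kY_k\sqrt{\bar s_k}\le\mathbb E\sum_kY_k+H\sqrt S,\qquad\mathbb E\sum_k\Lambda\bar s_k\le\mathbb E\sum_kY_k+\Lambda S.$$
Summing Proposition 8 over blocks and applying (10) yields
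$$R_T\le C\big(G+KH\sqrt S+K\Lambda S\big)\le C\big(G+\sqrt{K\Lambda ST}\big).$$
Since $\Lambda=O(\ln K)$, the theorem follows. ∎

### 6.9 Proof of Theorem 5

**Proof intuition.** Keeping every weight above $1/(2K)$ limits inertia, but would ordinarily cause linear regret. Here the floor is spent only on promoted arms, and they have paid for it in advance by climbing.

Write $G=G(u)$, and let
$$R_{\rm in}=\mathbb E\sum_t\mathbf 1\{u_t\in\mathcal P_t\}(\mu_{u_t,t}-b_t),\qquad R_{\rm out}=\mathbb E\sum_t\mathbf 1\{u_t\notin\mathcal P_t\}(\mu_{u_t,t}-b_t).$$
Lemma 7 gives
$$R_T\le G+R_{\rm in}+R_{\rm out}+T/Y-3YN-\Pi.\tag{11}$$

**Rounds in which the comparator is promoted.** Put $\nu_{i,t}=\mu_{i,t}$ for $i\in\mathcal P_t$, and $\nu_{i,t}=b_t$ otherwise. Then $\mathbb E_t\hat\ell_{i,t}=1-\nu_{i,t}$ and $\langle q_t,\nu_t\rangle=b_t$.

For $v\in\Omega$, the optimality condition for $q_{t+1}$ gives
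$$\eta\langle q_t-v,\hat\ell_t\rangle\le D(v,q_t)-D(v,q_{t+1})+\big[\eta\langle q_t-q_{t+1},\hat\ell_t\rangle-D(q_{t+1},q_t)\big].$$
Use $q-q'\le2\sqrt q(\sqrt q-\sqrt{q'})$ and complete the square in each coordinate. This bounds the bracket by $\eta^2\sum_iq_{t,i}^{3/2}\hat\ell_{i,t}^2$, whose conditional mean is at most $2\eta^2\sqrt K$. Also $D\le2\sqrt{2K}$ on $\Omega\times\Omega$.

Take $v_t=\frac12e_{u_t}+\frac1{2K}\mathbf 1\in\Omega$ and telescope within each run:
$$\mathbb E\sum_t\langle v_t-q_t,\nu_t\rangle\le\frac{2S\sqrt{2K}}\eta+2\eta T\sqrt K\le5\sqrt{KST}.$$
By (5), the left side equals $\frac12R_{\rm in}+\Pi$. The walk of a promoted arm loses at most $Y$ per promotion, so $\Pi\ge-YN$. It follows that
$$R_{\rm in}-3YN-\Pi\le10\sqrt{KST}-3(\Pi+YN)\le10\sqrt{KST}.\tag{12}$$

**One absence.** Call a maximal interval on which $u_t$ is a fixed arm $i$ and $i\notin\mathcal P_t$ an *absence*. Condition on the history before an absence begins.

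Consider an auxiliary continuation, with the same randomness, in which $i$ is never promoted again. Its walks do not depend on the future coins of arm $i$. They agree with the true walks through the end of the absence.

Condition on the auxiliary walks, and let $x\ge1$. When $W_i$ first gains $x+3Y-1$, Lemma 6(a) supplies $x$ completed $3Y$-climbs with distinct starts. If any of their starting coins equals one, the absence has ended by that time. So $W_i$ increases by at least $3Y+x$ over the absence with probability at most $(1-1/Y)^x$.

Summing this tail, the expected increase is at most $4Y$. By (5),
$$R_{\rm out}\le8KY\cdot\mathbb E[\text{number of absences}].\tag{13}$$

**Counting absences.** An absence begins at the start of a run or just after a demotion of that run's arm. Apart from the first such demotion in each run, each one is caused by a fall of $Y$ over an interval inside the run. These intervals are disjoint.

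Let $M$ be the martingale with steps $Z_{u_t,t}-\mathbb E_tZ_{u_t,t}$. Since $\mathbb E_tZ_{u_t,t}\ge-g_t/(2K)$, on each such interval either $\sum g_t\ge KY$ or $M$ falls by at least $Y/2$. The first alternative occurs at most $G/(KY)$ times.

For the second, mark the successive times at which $M$ has moved at least $Y/4$ from its value at the previous mark, beginning from time zero. Every fall of $Y/2$ contains a mark. By orthogonality of martingale increments, the expected number of marks is at most $(T/K)/(Y/4)^2$.

Thus (13) gives
$$R_{\rm out}\le8KY\Big(2S+\frac G{KY}+\frac{16T}{KY^2}\Big)=16KYS+8G+\frac{128T}Y.$$
Combine this with (11) and (12). Since $2\le Y\sqrt{KS/T}\le3$,
$$R_T\le9G+\big(10+48+\tfrac{129}2\big)\sqrt{KST}\le9G+125\sqrt{KST}.\qquad∎$$

### 6.10 Minimax and drift consequences

**Corollary 10.**

(a) For $KS\le T$, the minimax regret over instances with at most $S$ segments is $\Theta(\sqrt{KST})$. The same holds over instances whose best arm switches at most $S-1$ times.

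(b) Let $V=\sum_{t<T}\max_i|\mu_{i,t+1}-\mu_{i,t}|$. Without knowing $V$, Probe-Restart satisfies
$$R_T\le C\big((KV\ln K)^{1/3}T^{2/3}+\sqrt{KT\ln K}\big).$$

*Proof.* (a) For the upper bound, apply Theorem 5 to a best-arm sequence. For the lower bound, Auer et al. (2002) give a prior on stationary instances under which every policy has regret at least $c\sqrt{Kn}$ in $n\ge K$ rounds. Draw from it independently on $S$ segments of length at least $\lfloor T/S\rfloor$.

(b) Divide the horizon into $S\le T$ nearly equal intervals. On each interval, let $u$ be an arm that is best at its start. Then $G(u)\le4VT/S$. Apply Theorem 4 with $S=\max\{1,\lceil(V^2T/(K\ln K))^{1/3}\rceil\}$. ∎

Part (b) matches the rate that Besbes et al. (2014) obtain with $V$ known. Theorem 4 also gives $O(\sqrt{KST\ln K})$ whenever the horizon splits into $S$ intervals $I$, each having an arm with regret $O(\sqrt{K|I|})$ on $I$. This covers the significant shifts of Suk and Kpotufe (2022).

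## Appendix A. The upper bound for GLR-klUCB

**Proof intuition.** A silent detector guarantees that each empirical mean is close to the average of the arm's latest observations. This suffices even if some changes are never detected.

*Proof of Proposition 2.* Call the intervals between restarts *epochs*, and let $E$ be their number. Conditionally on its start, an epoch ends in a restart before the next breakpoint with probability at most $K\delta\le1/2$. At most $S$ epochs contain a breakpoint or are last. Thus $\mathbb EE\le S+\frac12\mathbb EE$, so $\mathbb EE\le2S$.

Cut the horizon at all breakpoints and restarts. This produces at most $3S$ pieces in expectation.

Apply Hoeffding's inequality with a union bound over arms, starting rounds and sample sizes. With probability at least $1-1/T$, every average of $k$ consecutive observations of an arm within a segment is within $\sqrt{3\ln T/k}$ of its mean. The complementary event contributes at most one to the expected regret.

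Suppose that an arm has $k\ge1$ observations in the current piece. Either these are all its observations in the epoch, or test (2) has compared them with the earlier ones without firing. In both cases, Pinsker's inequality puts their average within $C\sqrt{\ln T/k}$ of the arm's empirical mean. Its index is therefore within $C\sqrt{\ln T/k}$ of its current mean.

After $j$ rounds of a piece, every arm has $k\ge\lfloor j/P\rfloor$. If round $j+1$ is unforced, it costs at most $C\sqrt{P\ln T/(j+1)}$. For $j<P$, the same bound holds because rewards are bounded.

A piece of length $\ell$ thus costs at most $C\sqrt{P\ell\ln T}$ in unforced rounds. Summing over pieces and applying Cauchy–Schwarz and Jensen's inequality gives $C\sqrt{SPT\ln T}$. ∎
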